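# Densest $k$-Subgraph and Diagonal Loading: Finite-Step Exact Convergence by Counting Fractional Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal loading turns the Densest $k$-Subgraph (D$k$S) problem into a non-convex quadratic program over a polytope. Lu, Sidiropoulos and Konar showed that this relaxation is tight, that its stationary points are integral local maximizers or strict saddles, and that their Saddle-Escaping Frank–Wolfe algorithm reaches an integral local maximizer in finitely many steps. Their convergence proof combines a quantitative study of the saddles with the Luo–Tseng error bound. We replace both by a count: an escape step removes a fractional entry, and a Frank–Wolfe step creates at most $2k$. The proof rests on two elementary lemmas, which also give tightness and the dichotomy. It yields an explicit polynomial iteration bound, with an escape threshold that does not depend on the graph.

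## 1. Introduction

Finding a small vertex set that spans many edges is a basic problem of graph mining (Lanciano et al., 2024). When the size of the set is prescribed, it becomes D$k$S, which is NP-hard (Feige et al., 2001) and hard to approximate under the Exponential Time Hypothesis (Manurangsi, 2017). Large instances are therefore often treated by first-order methods applied to exact continuous relaxations (Liu et al., 2025; Lu et al., 2025a).

The closest work is that of Lu et al. (2026), abbreviated LSK below, which studies the relaxation with a diagonal penalty $\lambda$. After establishing tightness and classifying the stationary points, LSK add an escape step to the method of Frank & Wolfe (1956). Their analysis culminates in the theorem that we reprove here: *for every non-integral $\lambda>1$, the resulting algorithm, SE-FW, reaches an integral local maximizer in finitely many iterations.*

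Their strategy is to show that each escape step raises the objective by a definite amount. This takes three stages:

- **Locating the saddles.** The KKT conditions and an analysis of nearest integral points show that every saddle has two entries well inside $(0,1)$ (LSK, Lemma H.1 and Theorem 4.5).
- **Perturbing the saddles.** A lemma on order statistics extends this to nearby points (LSK, Lemma 4.8 and Corollary 4.9).
- **Detecting the saddles.** The error bound of Luo & Tseng (1992) shows that a point with a small Frank–Wolfe gap is near a stationary point (LSK, Theorem 4.10). Its constants are not explicit, so neither is the escape threshold or the running time.

None of these stages is needed for termination. It is enough that an escape step never lowers the objective and makes one more entry integral.

**Contributions:**

- **Tightness and Landscape Analysis:** We derive both results from the two lemmas used for convergence, without multipliers (Theorems 2.2 and 3.2). This part condenses ideas already present in LSK.
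- **Convergence Analysis:** We prove finite-step exact convergence by counting (Theorem 4.1), with no appeal to an outside result. For $\lambda=3/2$ and threshold $1/2$, SE-FW stops within $O(n+k^4L)$ iterations, where $L$ is the norm of the loaded adjacency matrix.
- **Threshold Analysis:** The count covers the theoretical threshold of LSK. One further elementary lemma covers their adaptive threshold and recovers their $O(k^2n^2)$ bound on the number of escapes (Corollary 4.5).

## 2. Problem Formulation and Tightness Analysis

Let $A=(a_{ij})$ be the adjacency matrix of a simple undirected graph on $[n]=\{1,\dots,n\}$. Let $1\le k<n$; for $k=n$ there is only one feasible point. For $\lambda\ge1$, put $Q=A+\lambda I$ and $L=\|Q\|_2$. The relaxation is

$$
\max_{x\in\mathcal C}\ g(x)=\tfrac12x^{\mathsf T}Qx,\qquad \mathcal C=\Big\{x\in[0,1]^n:\ \sum_i x_i=k\Big\}. \tag{1}
$$

At an integral point, $g$ equals the number of induced edges plus $\lambda k/2$. The relaxation is *tight* if its maximum is attained at an integral point. The entries of $Q$ lie in $[0,\lambda]$, so $0\le g\le\lambda k^2/2$ on $\mathcal C$. Also $\lambda\le L\le\lambda n$.

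Write $v(x)=Qx$ for the gradient and $\phi(x)$ for the number of fractional entries of $x$. For $p\ne q$, expanding the quadratic gives

$$
g\big(x+\alpha(e_p-e_q)\big)-g(x)=\alpha\big(v_p(x)-v_q(x)\big)+(\lambda-a_{pq})\alpha^2. \tag{2}
$$

The escape step of LSK is the following map on $\mathcal C$. Sort the entries of $x$ in non-increasing order, breaking ties arbitrarily, and let $j,l$ be the indices in positions $k,k+1$. Set $(p,q)=(j,l)$ if $v_j(x)\ge v_l(x)$, and $(p,q)=(l,j)$ otherwise. Then

$$
E(x)=x+\delta(e_p-e_q)\in\mathcal C,\qquad \delta=\min\{1-x_p,\ x_q\}.
$$

**Lemma 2.1 (Escaping Is Rounding).** *For $x\in\mathcal C$ and $0\le\alpha\le\delta$, the gain (2) is at least $(\lambda-1)\alpha^2$. In particular, $g(E(x))\ge g(x)$. If $x$ is non-integral, then $\delta>0$ and $\phi(E(x))<\phi(x)$.*

*Proof.* See Appendix A. ∎

**Theorem 2.2 (Tightness; Theorem 2.3 in LSK).** *For $\lambda\ge1$ and every $k$, the relaxation (1) is tight.*

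*Proof.* By Lemma 2.1, at most $n$ applications of $E$ turn a global maximizer into an integral one. ∎

## 3. Analyzing the Optimization Landscape

The *Frank–Wolfe gap* at $x\in\mathcal C$ is $G(x)=\max_{s\in\mathcal C}v(x)^{\mathsf T}(s-x)\ge0$. The point $x$ is *stationary* if $G(x)=0$, as is the case for every local maximizer. A stationary point is a *strict saddle* if some $d$ with $x+d\in\mathcal C$ satisfies $v(x)^{\mathsf T}d=0$ and $d^{\mathsf T}Qd>0$.

For integral $y\in\mathcal C$, define the *gradient gap*

$$
\sigma_y=\min_{i:\,y_i=1}v_i(y)-\max_{i:\,y_i=0}v_i(y).
$$

We say that $x\in\mathcal C$ is *in the basin of* $y$ if $\sigma_y>0$ and $\|y-x\|_2\le\sigma_y/(4L)$.

**Lemma 3.1 (Integral Points).** *Let $y\in\mathcal C$ be integral.*

*(a) We have $\sigma_y\in\lambda+\mathbb Z$ and $G(y)\ge-\sigma_y$.*

*(b) If $x$ is in the basin of $y$ and $d=y-x$, then $v(x)^{\mathsf T}d\ge L\|d\|_2^2$ and $g(y)\ge g(x)+\frac L2\|d\|_2^2$.*

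*Proof.* See Appendix B. ∎

**Theorem 3.2 (Dichotomy; Theorems 3.7 and 3.10 in LSK).** *Let $\lambda>1$.*

*(a) No non-integral point is a local maximizer, and every non-integral stationary point is a strict saddle.*

*(b) Suppose that $\lambda$ is non-integral, and let $y\in\mathcal C$ be integral. Either $\sigma_y>0$ and $y$ is a strict local maximizer, or $G(y)\ge\lceil\lambda\rceil-\lambda>0$. Hence every integral stationary point is a local maximizer.*

*Proof.* (a) Let $x$ be non-integral and $d=E(x)-x$. By Lemma 2.1, $d$ is a direction of strict ascent. If $x$ is stationary, then $0\le v(x)^{\mathsf T}d\le G(x)=0$, while $d^{\mathsf T}Qd=2(\lambda-a_{pq})\delta^2>0$.

(b) If $\sigma_y>0$, apply Lemma 3.1(b). Otherwise $\sigma_y$ is a non-positive element of $\lambda+\mathbb Z$, so $G(y)\ge-\sigma_y\ge\lceil\lambda\rceil-\lambda$. ∎

**Remark 3.3.** For any $\lambda>1$, the local maximizers are exactly the integral points with $\sigma_y>0$. Indeed, if $\sigma_y\le0$, then (2) gives strict ascent along the exchange of the two indices that define $\sigma_y$. Since $\sigma_y$ increases with $\lambda$, a local maximizer remains one when $\lambda$ grows. These are Theorems 3.6 and 3.2 in LSK.

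## 4. Saddle-Escaping Frank–Wolfe: Algorithm and Convergence Analysis

Throughout this section, $\lambda>1$ is non-integral and arithmetic is exact. We write $\eta$ for the distance from $\lambda$ to the nearest integer, and $h_0=\max_{\mathcal C}g-g(x^{(0)})\le\lambda k^2/2$.

**Roadmap of Section 4:** Section 4.1 states the algorithm. Section 4.2 proves the convergence theorem from the two lemmas above. Section 4.3 treats the adaptive threshold.

### 4.1 Algorithm Description

> **Algorithm 1: SE-FW (LSK).**
>
> **Input:** any $x=x^{(0)}\in\mathcal C$, and positive thresholds $\epsilon_t$, which may be chosen during the run.
>
> For $t=0,1,2,\dots$:
>
> 1. If $x$ is integral and $G(x)=0$, stop.
> 2. Let $s$ be the indicator vector of $k$ largest entries of $v(x)$, and let $d=s-x$. Thus $G(x)=v(x)^{\mathsf T}d$.
> 3. If $G(x)<\epsilon_t$ and $x$ is not in the basin of $s$, set $x\leftarrow E(x)$.
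> 4. Otherwise set $x\leftarrow x+\gamma d$, where $\gamma=\min\{1,\ G(x)/(L\|d\|_2^2)\}$.

Line 1 ensures that $d\neq0$. By Theorem 3.2(b), $\sigma_s>0$ exactly when $s$ is a local maximizer, so Line 3 is the escape test of LSK.

The pseudocode printed in LSK exits whenever $G(x)=0$, whereas their analysis and their experiment in Section 5.2 take an escape step at an exact saddle. Line 1 expresses this intended behavior. With the printed test, the run is an initial segment of ours. It is still finite, but it may end at a saddle, such as the uniform point of a regular graph.

### 4.2 Global Convergence Analysis

**Theorem 4.1 (Finite-Step Exact Convergence).** *Suppose that $0<\epsilon\le\epsilon_t\le\lceil\lambda\rceil-\lambda$ for all $t$. From any feasible starting point, Algorithm 1 stops at an integral local maximizer of (1) after at most*

$$
n+1+(2k+1)\,\frac{4kLh_0}{\epsilon^2}
$$

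*steps.*

*Proof.* By Theorem 3.2(b), the algorithm stops exactly at the integral local maximizers. There are three kinds of steps, and we will see that none of them lowers $g$.

*Final steps: $G(x)<\epsilon_t$ and $x$ is in the basin of $s$.* Lemma 3.1(b) gives $\gamma=1$ and $g(s)\ge g(x)$. The next iterate is the local maximizer $s$, so there is at most one such step.

*Escape steps: Line 3.* An integral iterate that passes Line 1 has $G(x)\ge\lceil\lambda\rceil-\lambda\ge\epsilon_t$, by Theorem 3.2(b). Escapes therefore occur only at non-integral points. By Lemma 2.1, each one lowers $\phi$ by at least one and does not lower $g$.

*Regular steps: $G(x)\ge\epsilon_t$.* Since $\gamma L\|d\|_2^2\le G(x)$ and $\|d\|_2^2\le\|d\|_1\le2k$,

$$
g(x+\gamma d)-g(x)\ \ge\ \gamma G(x)-\tfrac L2\gamma^2\|d\|_2^2\ \ge\ \tfrac12\gamma G(x)\ \ge\ \min\Big\{\frac\epsilon2,\ \frac{\epsilon^2}{4kL}\Big\}. \tag{3}
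$$

As $\epsilon<1<L$, the number $N$ of regular steps is at most $4kLh_0/\epsilon^2$. In such a step, an integral entry $x_i$ can change only if $x_i=1$ or $s_i=1$. Hence $\phi$ rises by at most $2k$.

Since $\phi$ is initially at most $n$ and is never negative, there are at most $n+2kN$ escape steps. The total number of steps is at most $1+(n+2kN)+N$. ∎

**Corollary 4.2.** *With $\lambda=3/2$ and the constant threshold $1/2$, Algorithm 1 stops within $n+1+36k^4L$ steps on every graph.*

**Remark 4.3.** The theoretical threshold of LSK (their Remark 4.11) is

$$
\min\Big\{\theta,\ \frac{\sigma_y^2}{16(\lambda+1)^2\tau^2n^2}\Big\}, \tag{4}
$$

where $\tau,\theta>0$ are error-bound constants and $y$ is a certain integral point. It is bounded away from zero because $|\sigma_y|\ge\eta$. An error bound stays valid when $\theta$ is decreased, so one may take $\theta\le\lceil\lambda\rceil-\lambda$, and Theorem 4.1 applies. Appendix D shows that the proof also applies without decreasing $\theta$. It further shows that, for $1<\lambda<2$, no constant threshold above $\lceil\lambda\rceil-\lambda$ works on all instances.

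### 4.3 The Adaptive Threshold: Ascent Analysis

Because $\tau$ and $\theta$ are unknown, LSK also suggest an *adaptive rule*. Start from any $\epsilon_0>0$, and multiply the threshold by $\beta\in(0,1)$ whenever an escape step gains less than a target amount. Theorem 4.1 makes this device unnecessary, but it can be analyzed with one more estimate.

**Lemma 4.4.** *An escape step taken at a point with $G(x)\le\eta/4$ raises $g$ by at least*

$$
\kappa=\frac{(\lambda-1)\eta^2}{16\lambda^2n^2}.
$$

*Proof.* See Appendix C. ∎

**Corollary 4.5.** *(a) If all thresholds are at most $\eta/4$, there are at most $h_0/\kappa$ escape steps.*

*(b) Under the adaptive rule, with targets bounded below by any $\kappa'>0$, Algorithm 1 stops at an integral local maximizer after finitely many steps. The number of escapes is at most*

$$
\frac{h_0}{\min\{\kappa,\kappa'\}}+R,\qquad R=\max\big\{0,\ \lceil\log_{1/\beta}(4\epsilon_0/\eta)\rceil\big\}.
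$$

*Proof.* No step lowers $g$, whatever the thresholds, so (a) follows from Lemma 4.4. In (b), each escape either gains at least $\min\{\kappa,\kappa'\}$ or reduces a threshold that exceeds $\eta/4$. The latter happens at most $R$ times, which gives the stated count. The threshold thus changes finitely often and has a positive minimum. By (3) there are finitely many regular steps, and there is at most one final step. ∎

When $\lambda-1=\Theta(1)$ and $2-\lambda=\Theta(1)$, we have $h_0/\kappa=O(k^2n^2)$, the bound of Corollary 4.13 in LSK. The same order holds in (b) for fixed $\epsilon_0,\beta$ and their targets, which are $\Omega(1/n^2)$.

## 5. Related Work

**Exchange Arguments:** Moving along $e_p-e_q$ until an entry becomes integral is an instance of pipage rounding (Ageev & Sviridenko, 2004). It is used with a diagonal term by Hager & Krylyuk (1999) for graph partitioning. Tightness for D$k$S is due to Barman (2018) for $\lambda=2$ and to LSK for $\lambda\ge1$; Lu et al. (2025b) extend it to weights and attribute constraints. The tightness proof in LSK already counts fractional entries. Our observation is that their particular escape step is always such a rounding step at a non-integral point, and that the count survives the intervening Frank–Wolfe steps.

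**Frank–Wolfe Analysis:** Inequality (3) is the standard short-step estimate (cf. Lacoste-Julien, 2016). Our count is modeled on the treatment of drop steps in away-step methods (Lacoste-Julien & Jaggi, 2015), and Garber (2026) uses the dimension of a face in a similar way. For convex objectives, finite convergence to a vertex under strict complementarity appears in Garber (2020). Lu & Sidiropoulos (2026) prove local exact convergence for a related non-convex relaxation.

**Ingredients from LSK:** The algorithm, the basin radius, the use of a non-integral $\lambda$, and the calculation in Lemma 3.1(b) are theirs. The mass $M$ in Appendix C comes from the proof of their Theorem 4.5. We evaluate it at the iterate instead of at a nearby saddle, which avoids the error bound there as well.

## 6. Conclusion

SE-FW terminates because the objective limits the number of regular steps, and the supply of fractional entries then limits the number of escapes. This argument needs no information about where the saddles lie. It also provides the explicit threshold $\lceil\lambda\rceil-\lambda$ and, for fixed $\lambda$, a polynomial bound on the number of iterations.

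## References

Ageev, A. A. and Sviridenko, M. I. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3):307–328, 2004.

Barman, S. Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. *SIAM Journal on Computing*, 47(3):960–981, 2018.

Feige, U., Kortsarz, G., and Peleg, D. The dense $k$-subgraph problem. *Algorithmica*, 29(3):410–421, 2001.

Frank, M. and Wolfe, P. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3(1–2):95–110, 1956.

Garber, D. Revisiting Frank–Wolfe for polytopes: Strict complementarity and sparsity. arXiv:2006.00558, 2020.

Garber, D. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243, 2026.

Hager, W. W. and Krylyuk, Y. Graph partitioning and continuous quadratic programming. *SIAM Journal on Discrete Mathematics*, 12(4):500–523, 1999.

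Lacoste-Julien, S. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

Lacoste-Julien, S. and Jaggi, M. On the global linear convergence of Frank–Wolfe optimization variants. arXiv:1511.05932, 2015.

Lanciano, T., Miyauchi, A., Fazzone, A., and Bonchi, F. A survey on the densest subgraph problem and its variants. *ACM Computing Surveys*, 56(8), 2024.

Liu, Y., Liu, J., Ma, W.-K., and Konar, A. A scalable and exact relaxation for densest $k$-subgraph via error bounds. arXiv:2511.11451, 2025.

Lu, Q. and Sidiropoulos, N. D. Principled and scalable diversity-aware retrieval via cardinality-constrained binary quadratic programming. arXiv:2604.02554, 2026.

Lu, Q., Sidiropoulos, N. D., and Konar, A. Densest $k$-subgraph mining via a provably tight relaxation. In *AAAI*, volume 39, pp. 12291–12299, 2025a.

Lu, Q., Sidiropoulos, N. D., and Konar, A. The vertex-attribute-constrained densest $k$-subgraph problem. arXiv:2508.06655, 2025b.

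Lu, Q., Sidiropoulos, N. D., and Konar, A. (LSK). On densest $k$-subgraph mining and diagonal loading: Optimization landscape and finite-step exact convergence analysis. arXiv:2410.07388, first posted October 2024. Statement numbers refer to the version of February 2026.

Luo, Z.-Q. and Tseng, P. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM Journal on Optimization*, 2(1):43–54, 1992.

Manurangsi, P. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*, pp. 954–961, 2017.

## Appendix A. Proof of Lemma 2.1

The bound on the gain follows from (2), since $v_p(x)\ge v_q(x)$ and $a_{pq}\le1$.

If $x_j=1$ or $x_l=0$, then $\sum_ix_i=k$ forces the first $k$ sorted entries to be $1$ and the others to be $0$. A non-integral $x$ therefore has $0<x_l\le x_j<1$, and so $\delta>0$. The step changes only these two fractional entries, and it makes at least one of them integral. ∎

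## Appendix B. Proof of Lemma 3.1

(a) Choose indices $u,w$ with $y_u=1$, $y_w=0$ and $\sigma_y=v_u(y)-v_w(y)$. Then $\sigma_y=\lambda+(Ay)_u-(Ay)_w\in\lambda+\mathbb Z$. The feasible point $y+e_w-e_u$ shows that $G(y)\ge-\sigma_y$.

(b) The vector $d$ is non-negative on the support of $y$, is non-positive elsewhere, and sums to zero. Its positive and negative parts each have mass $\|d\|_1/2$, so

$$
v(y)^{\mathsf T}d\ \ge\ \tfrac12\sigma_y\|d\|_1\ \ge\ \tfrac12\sigma_y\|d\|_2\ \ge\ 2L\|d\|_2^2.
$$

Since $|d^{\mathsf T}Qd|\le L\|d\|_2^2$, we obtain

$$
v(x)^{\mathsf T}d=v(y)^{\mathsf T}d-d^{\mathsf T}Qd\ge L\|d\|_2^2,\qquad g(y)-g(x)=v(x)^{\mathsf T}d+\tfrac12d^{\mathsf T}Qd\ge\tfrac L2\|d\|_2^2.\qquad∎
$$

## Appendix C. Proof of Lemma 4.4

If $\delta\ge\eta/(4\lambda n)$, Lemma 2.1 gives a gain of at least $\kappa$. So assume that $\delta<\eta/(4\lambda n)$.

Let $S$ be the set of the first $k$ indices in the sorted order, and let $y$ be its indicator vector. Since $x_j\ge x_l$, we have $\min\{1-x_j,x_l\}\le\delta$ for either choice of $(p,q)$. Hence

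$$
M:=\sum_{i\in S}(1-x_i)=\sum_{i\notin S}x_i\ \le\ n\min\{1-x_j,x_l\}\ \le\ n\delta\ <\ \frac{\eta}{4\lambda}.
$$

The positive and negative parts of $x-y$ each have mass $M$, and the entries of $Q$ lie in $[0,\lambda]$. Therefore $\|v(x)-v(y)\|_\infty\le\lambda M<\eta/4$. By Lemma 3.1(a), $|\sigma_y|\ge\eta$.

Suppose that $\sigma_y\le-\eta$. Then $v_w(x)-v_u(x)>\eta/2$ for some $u\in S$ and $w\notin S$. As $M<1/2$, the point $x+\frac12(e_w-e_u)$ is feasible. This gives $G(x)>\eta/4$, contrary to the hypothesis.

Thus $\sigma_y\ge\eta$, and $v_u(x)-v_w(x)>\eta/2$ for all $u\in S$ and $w\notin S$. In particular, $s=y$ and $v_p(x)-v_q(x)>\eta/2$. Because an escape step was taken, $x$ is not in the basin of $y$, so

$$
\frac{\eta}{4L}<\|x-y\|_2\le2M\le2n\delta.
$$

By (2) and $L\le\lambda n$, the gain is at least

$$
\frac{\delta\eta}{2}\ >\ \frac{\eta^2}{16nL}\ \ge\ \frac{\eta^2}{16\lambda n^2}\ \ge\ \kappa.\qquad∎
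$$

## Appendix D. Discussion on the Range of Thresholds

**The threshold (4) with arbitrary valid constants.** In LSK, $\tau$ and $\theta$ are any constants for which $G(x)\le\theta$ implies $\|x-z\|_\infty\le\tau\sqrt{G(x)}$, where $z$ is a stationary point nearest to $x$. The point $y$ in (4) is an integral feasible point nearest to $z$.

To prove termination, Theorem 4.1 uses the upper bound on $\epsilon_t$ only to exclude escapes at integral points. It therefore suffices to check that an integral $x$ whose gap is below (4) is stationary. For such an $x$, since $|\sigma_y|\le\lambda n$,

$$
\|x-z\|_\infty\le\frac{|\sigma_y|}{4(\lambda+1)n}<\frac14.
$$

Hence $y=x$, and $\|v(x)-v(z)\|_\infty\le\lambda n\|x-z\|_\infty<|\sigma_x|/4$. If $\sigma_x<0$, the indices $u,w$ chosen for $x$ as in Appendix B satisfy $v_w(z)>v_u(z)$. Since $z+\frac12(e_w-e_u)$ is feasible, this contradicts the stationarity of $z$. So $\sigma_x>0$, and $x$ is stationary by Theorem 3.2(b).

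**The upper limit in Theorem 4.1 is sharp for $1<\lambda<2$.** Take an isolated vertex $1$ and a triangle on $\{2,3,4\}$, with $k=3$ and $x=(1,1,1,0)^{\mathsf T}$. Then

$$
v(x)=(\lambda,\ \lambda+1,\ \lambda+1,\ 2)^{\mathsf T},\qquad s=(0,1,1,1)^{\mathsf T},\qquad G(x)=2-\lambda.
$$

Since $\sigma_s=L=\lambda+2$, the basin of $s$ has radius $1/4$ and does not contain $x$. Any constant threshold above $2-\lambda$ thus triggers an escape. If ties are broken by index, then $(p,q)=(3,4)$ and $\delta=0$, so the algorithm stays at $x$ forever.
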